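\documentclass[11pt,letterpaper]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,array,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{plain}
\newtheorem{lemma}[assumption]{Lemma}
\newtheorem{proposition}[assumption]{Proposition}
\newtheorem{theorem}[assumption]{Theorem}

\title{Resample or Fresh Sample?\\ A Short Proof of the Winner's Curse Correction\\ for LLM Leaderboards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sorting noisy benchmark scores biases the score shown at each leaderboard position. Xu, Thomadsen, Zhang, and Zhang (2026) proved that an $m$-out-of-$N$ bootstrap removes this bias up to $o(N^{-1/2})$. We give a short proof of their theorem that uses no bootstrap central limit theorem and never conditions on the observed scores. Take two resamples, and replace every task that is drawn more than once by fresh tasks from the population. This produces two independent population samples, at a mean-square cost of order $m/N$ in the scaled scores. Expanding a square then controls the average over any number of resamples, and one deterministic inequality handles the ranking. The ordinary central limit theorem enters once, to identify the Gaussian constant. The proof covers every position and the full range $m\to\infty$, $m/N\to0$, $B\to\infty$. It also gives a finite-sample bound and needs only finite variances in place of bounded scores.
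\end{abstract}

\section{Introduction}\label{sec:intro}

An LLM leaderboard averages each model's results over $N$ tasks and sorts the averages. Each average is unbiased, but the score displayed at a given \emph{position} need not be, because noise helps decide which model occupies it. At the first position this effect is the winner's curse. \citet{xu2026} call the general effect \emph{rank-induced bias} and estimate it by re-ranking the models on $B$ resamples of $m$ tasks. Their main theorem shows that subtracting the estimate leaves a bias of $o(N^{-1/2})$ at every position, even when some models have equal true scores.

Their proof fixes the observed data and studies the conditional law of a resample. It establishes a bootstrap central limit theorem (CLT), passes from conditional laws to conditional means, controls ranking mistakes in both the sample and the resample, and then bounds the Monte Carlo error. We instead fix the \emph{labels} of the resampled tasks and leave the data random. Seen this way, resamples differ from independent population samples only where a label repeats. The expected fraction of such draws in two resamples is at most $2m/N$, and two resamples are all that a second moment involves.

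The ideas behind this argument have a long history. Checking a resampling scheme on two replicates goes back to \citet{hoeffding1952} and is developed for the bootstrap by \citet{bucher2019}. Comparing a resample with a sample of distinct observations underlies the work of \citet{politis1994} and \citet{bickel1997}, and \citet{bickel1981} compare bootstrap sums with population sums in mean square. We combine these ideas in one explicit coupling and use none of these papers' theorems. Appendix~\ref{app:related} gives further credit.

\textbf{Contributions.}
The estimator and its asymptotic guarantee are due to \citet{xu2026}. This paper adds the following.

\begin{itemize}[leftmargin=*,nosep]
\item \textbf{An elementary proof.} We derive the full theorem, and the bias expansion on which it depends, from a second-moment calculation and a deterministic inequality. The only limit theory needed is the ordinary CLT, with the accompanying convergence of means.
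\item \textbf{An explicit bound under weaker moments.} The same calculation bounds the error at finite $N$, $m$, and $B$, and applies to any scores with finite variance.
\end{itemize}

\section{Model, Bootstrap, and Theory}\label{sec:model}

We use the setting of \citet{xu2026}, except that scores may be unbounded. Appendix~\ref{app:proofs} contains the complete proofs.

Fix the number of models $J$. The row $Y_i\in\R^J$ lists their scores on task $i$. The rows $Y_1,\ldots,Y_N$ are i.i.d.\ from a fixed distribution with mean $\tau$ and finite covariance matrix $\Sigma$, which may be singular. Put $v=\operatorname{tr}\Sigma$. Scores in $[0,1]$, the original setting, have $v\le J/4$. Let $\hat\tau=N^{-1}\sum_{i\le N}Y_i$, and let $\hat\pi(k)$ be the model at position $k$ when $\hat\tau$ is sorted in decreasing order, under any fixed rule for ties. The rank-induced bias is
\[
b_N(k)=\E\bigl[\hat\tau_{\hat\pi(k)}-\tau_{\hat\pi(k)}\bigr].
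\]

\subsection{Bootstrap correction}

\paragraph{Resamples.}
Let $1\le m\le N$, and let $I_1,I_2,\ldots$ be i.i.d.\ uniform labels in $\{1,\ldots,N\}$, independent of the rows. Resample $b$ consists of the draws in $T_b=\{(b-1)m+1,\ldots,bm\}$. It has score vector $\hat\tau^{(b)}=m^{-1}\sum_{t\in T_b}Y_{I_t}$ and ranking $\hat\pi^{(b)}$.

\paragraph{Score adjustment.}
The amount subtracted from the score at position $k$ is
\begin{equation}\label{eq:estimator}
\hat b_N(k)=\sqrt{\frac mN}\,\frac1B\sum_{b=1}^B\Bigl(\hat\tau^{(b)}_{\hat\pi^{(b)}(k)}-\hat\tau_{\hat\pi^{(b)}(k)}\Bigr).
\end{equation}

\subsection{Theoretical properties}

\begin{assumption}[Population tiers]\label{assmp:tier}
The sets $S_1,\ldots,S_L$ group the models by their value of $\tau_j$, from highest to lowest. Distinct values differ by at least $\Delta>0$. When $L=1$, set $\Delta=\infty$.
\end{assumption}

Fix a position $k=|S_1|+\cdots+|S_{\ell-1}|+r$ with $1\le r\le|S_\ell|$. For $x\in\R^J$, let $f(x)$ be the $r$-th largest of the coordinates $x_j$, $j\in S_\ell$. Extend the rows to an infinite i.i.d.\ sequence, still independent of the labels, and define
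\[
W_n=\frac1{\sqrt n}\sum_{i=1}^n(Y_i-\tau),\qquad a_n=\E f(W_n),\qquad
\delta_{\ell r}=\E f(Z),\quad Z\sim\mathcal N(0,\Sigma).
\]
The first result identifies the bias to be removed. It is Proposition~2.2 of \citet{xu2026}.

\begin{proposition}[Leading term of the bias]\label{prop:bias}
As $N\to\infty$, $b_N(k)=\delta_{\ell r}/\sqrt N+o(N^{-1/2})$.
\end{proposition}

The second result contains their Theorem~2.3, which is statement \eqref{eq:main} for scores in $[0,1]$.

\begin{theorem}[Validity of the score adjustment]\label{thm:main}
For all $1\le m\le N$ and $B\ge1$,
\begin{equation}\label{eq:finite}
\E\bigl|\sqrt N\,\hat b_N(k)-a_m\bigr|
\le\sqrt{\frac{3v}B+\frac{5vm}N}+\frac{8v}{\Delta\sqrt m}+\sqrt{\frac{vm}N}.
\end{equation}
If $m\to\infty$, $m/N\to0$, and $B\to\infty$ as $N\to\infty$, then
\begin{equation}\label{eq:main}
\hat b_N(k)=\frac{\delta_{\ell r}}{\sqrt N}+o_P(N^{-1/2}),\qquad
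\E\bigl[\hat\tau_{\hat\pi(k)}-\hat b_N(k)\bigr]=\E\bigl[\tau_{\hat\pi(k)}\bigr]+o(N^{-1/2}).
\end{equation}
\end{theorem}

Each term in \eqref{eq:finite} has one source. The first is the cost of using $B$ resamples in place of unlimited population samples. The second allows for models being ranked outside their tier. The third arises because \eqref{eq:estimator} subtracts $\hat\tau$ instead of the unknown $\tau$.

\section{Comparison Across Proof Strategies}\label{sec:comparison}

The only earlier proof of \eqref{eq:main} that we know is the original one. Table~\ref{tab:comparison} shows what replaces each of its steps.

\begin{table}[ht]
\centering\small
\caption{One coupling replaces the conditional limit theory and the Monte Carlo step.}\label{tab:comparison}
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{3.3cm}>{\raggedright\arraybackslash}p{6.7cm}>{\raggedright\arraybackslash}p{5.2cm}@{}}
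\toprule
Step & \citet[Appendix C]{xu2026} & This paper\\
\midrule
Average over resamples & Strong law, conditional Lindeberg--Feller theorem, continuous mapping and uniform integrability for random laws, Monte Carlo bound & One second-moment bound (Lemma~\ref{lem:coupling})\\[3pt]
Mistakes across tiers & Separate good events for the sample and the resample, with tail bounds & One pointwise inequality for both (Lemma~\ref{lem:rank})\\[3pt]
Observed gaps within a tier & A lemma on perturbed orderings & Not needed after centering at $\tau$\\[3pt]
Gaussian constant & Ordinary CLT and uniform integrability & The same\\
\bottomrule
\end{tabular}
\end{table}

General bootstrap theory suggests two other routes. The first is the delta method for directionally differentiable maps \citep{dumbgen1993,fang2019}. It takes a bootstrap CLT as input and returns convergence in distribution, so convergence of means and the effect of finite $B$ still require arguments. The second treats a resample as a subsample on the event that no label repeats \citep{politis1994}. This requires $m^2/N\to0$, which excludes the choice $m=\lfloor N^{0.9}\rfloor$ made by \citet{xu2026}. Our coupling allows many repeats, provided that they form a small fraction of the draws.

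\section{Conclusion}\label{sec:conclusion}

The leaderboard correction is valid because any two small resamples are close in mean square to two independent population samples. Order statistics are Lipschitz, so they preserve this closeness whether or not models are tied. Gaussian approximation is needed only to show that the scaled selection effects $a_m$ and $a_N$ share the limit $\delta_{\ell r}$.

\paragraph{Scope and Limitations.}
As in the original theorem, the limits hold for a fixed model pool and task distribution. The bound \eqref{eq:finite} is uninformative when a nonzero gap is of order $m^{-1/2}$ or smaller. We do not treat the separate proposition of \citet{xu2026} on rank probabilities and tier recovery.

\clearpage
\appendix

\noindent\textbf{Guide to the appendices.}
Appendix~\ref{app:proofs} proves Proposition~\ref{prop:bias} and Theorem~\ref{thm:main}. Appendix~\ref{app:related} traces the ingredients to earlier work.

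\section{Proofs of the Main Results}\label{app:proofs}

We first compare resamples with population samples, then treat the ranking, and finally combine the two. Throughout, $\|\cdot\|$ is the Euclidean norm. The order statistic $f$ is nondecreasing in each coordinate, and it shifts by $c$ when all coordinates shift by $c$. Hence $|f(x)-f(y)|\le\max_j|x_j-y_j|\le\|x-y\|$, and in particular $|f(x)|\le\|x\|$.

Center both the rows and the resamples at the population mean:
\[
X_i=Y_i-\tau,\qquad V_b=\sqrt m\,(\hat\tau^{(b)}-\tau)=\frac1{\sqrt m}\sum_{t\in T_b}X_{I_t}.
\]
Since $\E\langle X_i,X_h\rangle=v\,\mathbf 1\{i=h\}$, and $\Pr(I_s=I_t)=1/N$ for $s\ne t$,
\begin{equation}\label{eq:moments}
\E\|W_n\|^2=v,\qquad \E\|V_b\|^2=v\Bigl(1+\frac{m-1}N\Bigr)\le2v.
\end{equation}

\subsection{Coupling two resamples with fresh samples}

\begin{lemma}[Mean-square bound]\label{lem:coupling}
For all $1\le m\le N$ and $B\ge1$,
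\[
\E\Bigl(\frac1B\sum_{b=1}^Bf(V_b)-a_m\Bigr)^2\le\frac{3v}B+\frac{5vm}N.
\]
\end{lemma}

\begin{proof}
\emph{1. Replace repeated labels.}
Call a draw $t\le2m$ \emph{repeated} if its label occurs more than once among $I_1,\ldots,I_{2m}$. This has probability at most $2m/N$. Put $I'_t=N+t$ for every repeated draw, including a label's first occurrence, and $I'_t=I_t$ otherwise. Then
\begin{equation}\label{eq:private}
I'_t\notin\{I_s,I'_s\}\qquad\text{for all distinct }s,t\le2m.
\end{equation}
For $b=1,2$, let $U_b=m^{-1/2}\sum_{t\in T_b}X_{I'_t}$. Whatever the labels are, \eqref{eq:private} shows that $U_1$ uses $m$ distinct rows, none of which appears in $V_2$ or $U_2$. Thus $U_1$ has the law of $W_m$ and is independent of $(V_2,U_2)$. The same holds with $1$ and $2$ exchanged.

\smallskip
\noindent\emph{2. Bound the change.}
Let $D_t=X_{I_t}-X_{I'_t}$. Given the labels, $\|D_t\|^2$ has mean $2v$ if $t$ is repeated and is zero otherwise. For $s\ne t$, \eqref{eq:private} shows that $\langle D_s,D_t\rangle$ has conditional mean $v\,\mathbf 1\{I_s=I_t\}$. Therefore, for $b=1,2$,
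\begin{equation}\label{eq:cost}
\E\|V_b-U_b\|^2=\frac1m\,\E\Bigl\|\sum_{t\in T_b}D_t\Bigr\|^2
\le2v\cdot\frac{2m}N+(m-1)\frac vN\le\frac{5vm}N.
\end{equation}

\smallskip
\noindent\emph{3. Expand the square.}
The function $g=f-a_m$ is $1$-Lipschitz, and $\E g(U_b)=0$. By Step~1, the products $g(U_1)g(V_2)$, $g(V_1)g(U_2)$, and $g(U_1)g(U_2)$ all have mean zero. Hence
\begin{align*}
\E[g(V_1)g(V_2)]&=\E\bigl[(g(V_1)-g(U_1))(g(V_2)-g(U_2))\bigr]\le 5vm/N,\\
\E[g(V_1)^2]&\le\E\bigl[(g(V_1)-g(U_2))^2\bigr]\le\E\|V_1-U_2\|^2\le3v.
\end{align*}
The first line uses Cauchy--Schwarz and \eqref{eq:cost}. The second uses \eqref{eq:moments} and $\E\langle V_1,U_2\rangle=0$. The $V_b$ are exchangeable, so the mean square in the lemma equals $B^{-1}\E[g(V_1)^2]+(1-B^{-1})\E[g(V_1)g(V_2)]$, and the bound follows.
\end{proof}

\subsection{Bias at a fixed position}

\begin{lemma}[Noise of the selected model]\label{lem:rank}
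Let $x\in\R^J$ and $n\ge1$. If model $j$ has position $k$ in a decreasing ordering of $\tau+x/\sqrt n$, then
\[
|x_j-f(x)|\le\frac{4\|x\|^2}{\Delta\sqrt n}.
\]
\end{lemma}

\begin{proof}
If $\|x\|<\Delta\sqrt n/2$, every score moves by less than $\Delta/2$, so the tiers keep their order. Then $j$ is the $r$-th model within $S_\ell$, where $\tau$ is constant, and so $x_j=f(x)$. Otherwise, $|x_j-f(x)|\le2\|x\|\le4\|x\|^2/(\Delta\sqrt n)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bias}]
The CLT for i.i.d.\ vectors with finite covariance gives $W_n\Rightarrow Z$, and hence $f(W_n)\Rightarrow f(Z)$. Convergence in distribution with bounded second moments implies convergence of means (see \citealp[Theorems~29.5 and~25.12]{billingsley1995}, for these two facts). Since $\E[f(W_n)^2]\le v$,
\begin{equation}\label{eq:clt}
a_n\longrightarrow\delta_{\ell r}.
\end{equation}
Now apply Lemma~\ref{lem:rank} to $\hat\tau=\tau+W_N/\sqrt N$ and use \eqref{eq:moments}:
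\[
|\sqrt N\,b_N(k)-a_N|\le\E\bigl|W_{N,\hat\pi(k)}-f(W_N)\bigr|\le\frac{4v}{\Delta\sqrt N}\longrightarrow0.\qedhere
\]
\end{proof}

\subsection{The corrected score}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $j_b=\hat\pi^{(b)}(k)$. Substituting $\hat\tau^{(b)}=\tau+V_b/\sqrt m$ and $\hat\tau=\tau+W_N/\sqrt N$ into \eqref{eq:estimator} gives
\[
\sqrt N\,\hat b_N(k)-a_m
=\Bigl(\frac1B\sum_{b=1}^Bf(V_b)-a_m\Bigr)
+\frac1B\sum_{b=1}^B\bigl(V_{b,j_b}-f(V_b)\bigr)
-\sqrt{\frac mN}\,\frac1B\sum_{b=1}^BW_{N,j_b}.
\]
We bound the expected absolute value of each term. For the first, Lemma~\ref{lem:coupling} gives $\sqrt{3v/B+5vm/N}$. For the second, Lemma~\ref{lem:rank} and \eqref{eq:moments} give $8v/(\Delta\sqrt m)$. For the third, $|W_{N,j_b}|\le\|W_N\|$ and \eqref{eq:moments} give $\sqrt{vm/N}$. This proves \eqref{eq:finite}.

Under the stated limits, \eqref{eq:finite} and \eqref{eq:clt} yield $\E|\sqrt N\,\hat b_N(k)-\delta_{\ell r}|\to0$. The first claim in \eqref{eq:main} follows by Markov's inequality. For the second, Proposition~\ref{prop:bias} gives
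\[
\sqrt N\,\E\bigl[\hat\tau_{\hat\pi(k)}-\hat b_N(k)-\tau_{\hat\pi(k)}\bigr]
=\sqrt N\,b_N(k)-\E\bigl[\sqrt N\,\hat b_N(k)\bigr]\longrightarrow\delta_{\ell r}-\delta_{\ell r}=0.\qedhere
\]
\end{proof}

\section{Extended Related Work}\label{app:related}

\paragraph{Bias by rank.}
\citet{simon2013} define the same position-wise bias for Gaussian means and estimate it with a parametric bootstrap. \citet{xu2025} use a bootstrap to correct the value of a selected decision. The reduction to a within-tier order statistic and the derivation of \eqref{eq:clt} follow \citet{xu2026}. Lemma~\ref{lem:rank} is a pointwise form of their tier-separation argument.

\paragraph{Small resamples.}
Reducing the resample size is a classical remedy for nonsmooth statistics \citep{dumbgen1993,shao1994}. \citet{politis1994} exploit the fact that a subsample of distinct observations is a population sample. \citet{bickel1997} treat sampling with replacement under conditions that limit the effect of repeated observations. Lemma~\ref{lem:coupling} is a quantitative instance of that principle for Lipschitz functions of a scaled mean. Recently, \citet{su2026} used the overlap between two resamples to explain bootstrap failure for Betti curves and to motivate a consistent procedure with $m=o(N)$.

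\paragraph{Two replicates and independent replacements.}
Building on \citet{hoeffding1952}, \citet{bucher2019} show that a bootstrap law converges in probability to a fixed limit exactly when two replicates converge jointly to independent copies of that limit. Step~3 of Lemma~\ref{lem:coupling} applies this second-moment idea at finite sample size. Replacing observations by independent copies is familiar from the Efron--Stein inequality \citep{efron1981}. The mean-square coupling of \citet{bickel1981} rests on convergence of the empirical distribution in the Mallows metric. The coupling used here acts only on labels, so it needs no convergence of the empirical distribution.

\end{document}
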